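\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[superscript]{cite}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Se}{S_{\mathrm{eff}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\begin{document}

\title{Hidden Restrictions and Semiparametric Efficiency in Regression Models for Between-subject Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Functional response models (FRM) regress a function of two subjects' outcomes, such as a microbiome distance or a rank comparison, on the covariates of the pair. They are fitted by U-statistics-based generalized estimating equations (UGEE), which have been reported to be semiparametric efficient. We show that this fails in general, even after the pairwise residuals are optimally reweighted. We compute the efficiency bound for symmetric and antisymmetric response functions, assuming a fourth moment, local identification, a smooth submodel with densities bounded above and below, and two regularity conditions on null spaces. The model is quadratic in the outcome distribution and can imply restrictions on single subjects that its linearization does not show. A sign criterion decides exactly when these hidden restrictions reduce the tangent space. They never do for rank comparisons. For the Euclidean distance, and hence the Aitchison distance, they can make the relative efficiency of the best weighted pairwise equation arbitrarily small. For distances of negative type, under a slightly stronger null-space condition and given a root-$n$ consistent initial estimator, we construct an estimator that attains the bound without a working model.

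\section{Introduction}

When a regression model specifies only the conditional mean of one subject's outcome, efficiency is a matter of weighting. Every influence function is a residual multiplied by a function of the covariates, and generalized estimating equations with the correct variance use the best multiplier \cite{Chamberlain,Tsiatis}.

Many outcomes belong to a pair of subjects instead. Examples are the Beta-diversity between two microbiome samples \cite{LiuBeta} and the indicator that one patient fares better than another \cite{Thas}. Functional response models (FRM) specify the conditional mean of such a between-subject attribute. They are usually fitted by U-statistics-based generalized estimating equations (UGEE), which weight each pairwise residual by its inverse variance \cite{KT}.

The closest work on efficiency is that of Liu, Lin, Chen, Zhang and Tu \cite{Source}. They transfer the classical theory from non-overlapping pairs to all pairs, and conclude that UGEE with the correct variance attains the semiparametric bound. For the rank comparison, Vermeulen et al.\ \cite{Vermeulen} used the Hoeffding decomposition to derive the class of consistent and asymptotically normal estimators and its locally efficient member. The first-order part of our calculation follows the same idea. Other recent results \cite{Huang,Dette} concern pairwise functionals in nonparametric models, where there is no restriction to exploit.

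For distances, the choice of weights is only part of the problem. Suppose that $E(\|Y_1-Y_2\|\mid X_1,X_2)=h_\beta(X_1,X_2)$, and let $c(X)$ be a mean-zero contrast with $E\{c(X_1)c(X_2)h_\beta(X_1,X_2)\}=0$. The signed measure $E\{c(X)I(Y\in\cdot)\}$ then has zero mass and zero energy, so it vanishes \cite{SR}. The model therefore implies
\begin{equation}
E\{c(X)g(Y)\}=0\quad\text{for every bounded }g. \label{hidden}
\end{equation}
The pairwise equation with weight $c(X_1)c(X_2)$ is a degenerate U-statistic and carries none of this information to first order. We call (\ref{hidden}) a hidden restriction. Such contrasts are common. If $h_\beta$ depends on the covariates through a linear predictor, every $c$ with $E\{c(X)\mid\beta^\top X\}=0$ is one.

Our results use four conditions, (A1)--(A4) below. They ask for a fourth moment and a smooth submodel with densities bounded above and below, local identification, continuity of one null space, and enough bounded functions in another. Under them we prove the following.
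\begin{enumerate}
\item We determine the nuisance tangent space and the efficiency bound for symmetric and antisymmetric response functions, of finite or infinite rank. A sign criterion tells exactly when hidden restrictions reduce the tangent space (Theorems 2 and 3).
\item For the Euclidean distance and its square, the bound can be smaller by any prescribed factor than the variance of every weighted pairwise equation (Theorem 4). The conclusion of Liu et al.\ thus does not hold in general, and a change of weights cannot restore it.
\item For response functions of negative type, an explicit one-step estimator attains the bound (Theorem 5). It needs a root-$n$ consistent start and a slightly stronger continuity condition. It needs no working variance and no smoothness in the covariates.
\end{enumerate}

Several tools are borrowed. Hilbert space embeddings of distances go back to Schoenberg \cite{Schoenberg}. In finite-dimensional moment models, Lee and Liao \cite{LeeLiao} turned a known degeneracy of the Jacobian into additional moment conditions; here the degeneracy is in the unknown distribution. Our estimator combines balancing weights of the kind studied by Hirshberg and Wager \cite{HW}, the regularized weighting of Carrasco and Florens \cite{CF}, and Le Cam's discretized one-step method \cite{vdV}.

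Section 2 presents the model and Section 3 the notion of efficiency. Section 4 decomposes the relevant Hilbert space, Section 5 finds the tangent space, and Section 6 gives the bound. Sections 7 and 8 contain the examples and the estimator, and Section 9 discusses limitations. All proofs are in the Supplemental Material.

\section{Between-subject Functional Response Models}

\subsection{The Model}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with values in a product of standard Borel spaces. The known real response function $f$ satisfies $f(y,y')=\epsilon f(y',y)$, with $\epsilon=1$ or $\epsilon=-1$. The FRM states that
\begin{equation}
E\{f(Y_1,Y_2)\mid X_1=x,X_2=x'\}=h_\beta(x,x') \label{frm}
\end{equation}
for all $x,x'$ in a set of probability one. Here $h$ is known and $\beta$ ranges over an open subset of $\mathbb R^q$. Let $\beta_0$ be the true parameter and $Q$ the true law of $X$.

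The conditional laws of $Y$ have densities $p_x\in L^2(\nu)$ with respect to a probability measure $\nu$, which our estimator will not need to know. Write
\[
(Fw)(y)=\int f(y,y')w(y')\,d\nu(y'),\qquad [v,w]=\langle v,Fw\rangle_{L^2(\nu)}=\epsilon[w,v].
\]
Then (\ref{frm}) is the quadratic constraint $[p_x,p_{x'}]=h_\beta(x,x')$.

\textbf{(A1)} $f\in L^4(\nu\otimes\nu)$. For $\beta$ near $\beta_0$ there are conditional densities $p_{\beta,x}$ that satisfy (\ref{frm}) with parameter $\beta$ and obey $C^{-1}\le p_{\beta,x}(y)\le C$ for a constant $C$. The true density is $p=p_{\beta_0}$, and $\beta\mapsto p_\beta$ has a derivative $\dot p$ at $\beta_0$ in $L^2(Q\otimes\nu)$.

Only the existence of this submodel is assumed. Its score is $S=\dot p/p$, and the derivative of $h_\beta$ at $\beta_0$ is $\dot h(x,x')=[\dot p_x,p_{x'}]+[p_x,\dot p_{x'}]$.

\textbf{(A2)} The $q$ components of $\dot h$ are linearly independent in $L^2(Q\otimes Q)$.

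\subsection{Examples of Response Functions}

\textbf{Example 1: Distances.} We say that $f$ has \emph{negative type} if
\begin{equation}
f(y,y')=\kappa(y)+\kappa(y')-\langle\psi(y),\psi(y')\rangle \label{neg}
\end{equation}
for a known measurable map $\psi$ into $\ell^2$, with $\|\psi\|\in L^4(\nu)$ and $\kappa\in L^2(\nu)$. Subject to these moments, the Euclidean distance and its square have this form \cite{Schoenberg}. So does the Aitchison distance, which is Euclidean in log-ratio coordinates. If $-f$ has this form, we change the signs of $f$ and $h$. Put
\[
\Psi v=\int\psi v\,d\nu,\qquad \mu_{\beta,x}=\Psi p_{\beta,x},\qquad \mu_x=\mu_{\beta_0,x}.
\]
When $\int v\,d\nu=0$, we have $[v,v]=-\|\Psi v\|^2$. For the Euclidean distance, and for every metric of strong negative type, this vanishes only at $v=0$ \cite{SR,Lyons}.

\textbf{Example 2: Rank comparisons.} The centered Mann--Whitney--Wilcoxon response $f(y,y')=\frac12\operatorname{sign}(y'-y)$ is antisymmetric. With it, (\ref{frm}) is a probabilistic index model \cite{Thas}.

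\subsection{Pairwise Estimating Equations and UGEE}

A weight $a\in L^2(Q\otimes Q)^q$ gives the equation
\begin{equation}
\sum_{i\ne k}a(X_i,X_k)\{f(Y_i,Y_k)-h_\beta(X_i,X_k)\}=0. \label{uee}
\end{equation}
Its H\'ajek projection at $\beta_0$ is
\[
u_a(x,y)=E\big[\{a(x,X)+\epsilon a(X,x)\}\{f(y,Y)-h_{\beta_0}(x,X)\}\big].
\]
The formula for $\dot h$ gives
\begin{equation}
E(u_aS^\top)=\iint a\dot h^\top dQ\,dQ. \label{deriv}
\end{equation}
When this matrix is nonsingular, the usual expansion \cite{KT} assigns to the root of (\ref{uee}) the influence function $\varphi_a=\{E(u_aS^\top)\}^{-1}u_a$ and the sandwich variance $\Sigma_a=E(\varphi_a\varphi_a^\top)$. UGEE with the correct variance corresponds to $a=\dot h/\operatorname{Var}\{f(Y_1,Y_2)\mid X_1,X_2\}$.

\section{Regular Estimators and Influence Functions}

\textbf{Definition.} A \emph{path} is a family $(Q_t,p_t,\beta_t)$, $0\le t<t_0$, that satisfies (\ref{frm}), starts at the truth, and has the following properties. The laws $Q_t$ are equivalent to $Q$ and differentiable in quadratic mean with score $s_X$. Also $(p_t-p)/t\to sp$ in $L^2(Q\otimes\nu)$ and $(\beta_t-\beta_0)/t\to\gamma$.

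Since $p$ is bounded below, the joint law along a path is differentiable in quadratic mean with score $s_X+s$. The \emph{nuisance tangent space} $\Lambda$ is the closed linear span of the scores of paths with $\beta_t\equiv\beta_0$. An estimator is \emph{regular} if, under sampling at $t=n^{-1/2}$, the limit law of $\sqrt n(\widehat\beta-\beta_t)$ exists and is the same for all paths.

We use the following standard results (Theorems 25.20 and 25.21 and Lemma 25.23 of van der Vaart \cite{vdV}). Suppose that the scores of a family of paths form a cone. Suppose also that $\varphi$ has components in their closed linear span and that $E\{\varphi\,(s_X+s)\}=\gamma$ on each path. Then $\varphi$ is called the \emph{efficient influence function}. The limit law of every regular estimator has covariance at least $E(\varphi\varphi^\top)$, and an asymptotically linear estimator with influence function $\varphi$ is regular. If the cone is convex, two more conclusions hold. Every regular limit law has $N(0,E\varphi\varphi^\top)$ as a convolution factor. The local asymptotic minimax risk of any estimator under a subconvex loss is at least the risk of this normal law.

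\section{The Hilbert Space and Its Decomposition}

Let $\cH$ be the space of square-integrable $u(X,Y)$ with $E(u\mid X)=0$, and let $\cK=\{v\in L^2(\nu):\int v\,d\nu=0\}$. Write $u^\circ=u-\int u\,d\nu$ for centering in $y$, and $b\otimes v$ for the function $b(x)v(y)$. Tensor products of subspaces are always closed.

By (A1), both $u\mapsto u^\circ$ and $s\mapsto sp$ are bounded bijections from $\cH$ onto $L^2(Q)\otimes\cK$. Their inverses $g\mapsto g-E(g\mid X)$ and $g\mapsto g/p$ are also bounded. Moreover,
\begin{equation}
E(us)=\langle u^\circ,sp\rangle_{L^2(Q\otimes\nu)},\qquad u,s\in\cH. \label{dual}
\end{equation}
We can therefore compute closures and orthogonal complements in a product space.

Define two operators on $L^2(Q)$ by
\[
T_\beta b=\int b(x)p_{\beta,x}\,dQ(x),\qquad G_\beta b=(FT_\beta b)^\circ\in\cK,
\]
and omit the subscript at $\beta_0$. The operator $G$ is compact, and $(G^*v)(x)=[v,p_x]$ for $v\in\cK$. Two null spaces govern the problem:
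\[
N_\beta=\ker G_\beta\subset L^2(Q),\qquad W=\ker G^*\subset\cK.
\]
The space $N=N_{\beta_0}$ consists of covariate contrasts whose effect on $Y$ cannot be detected through $f$. The space $W$ consists of changes to one subject's density that leave its expected response with all other subjects unchanged.

Let $\cE_U\subset\cH$ be the closure of $\{u_a:a\in L^2(Q\otimes Q)\}$. Let $\cR$ be the closed span of
\begin{equation}
G^*w\otimes v-\epsilon\,G^*v\otimes w,\qquad v,w\in\cK. \label{rot}
\end{equation}
These are the derivatives of $p$ under linear maps that preserve $[\cdot,\cdot]$.

\textbf{Theorem 1.} \emph{Under (A1) there is an orthogonal decomposition
\[
L^2(Q)\otimes\cK=\cE_U^\circ\oplus\cR\oplus(N\otimes W),
\]
and $N\otimes\overline{\ran G}\subset\cE_U^\circ$.}

Linearizing (\ref{frm}) would declare both $\cR$ and $N\otimes W$ to be nuisance directions. The next section finds the part of $N\otimes W$ that is generated by actual paths.

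\section{Tangent Spaces and Hidden Restrictions}

\subsection{The Sign Criterion}

\textbf{Definition.} An element $w$ is \emph{isotropic} if $[w,w]=0$. Let $W_0$ be the closed linear span of the isotropic elements of $W$, and define $\cE\subset\cH$ by
\begin{equation}
\cE^\circ=\cE_U^\circ\oplus\{N\otimes(W\ominus W_0)\}. \label{E}
\end{equation}

If $\epsilon=-1$, every element is isotropic and $W_0=W$. The equality also holds if $\epsilon=1$ and $[w,w]$ takes both signs on $W$. Indeed, if $[v,v]$ and $[w,w]$ have opposite signs, then $v+tw$ is isotropic for one positive and one negative $t$, and $v$ is a convex combination of these two elements. In the remaining case the form is semidefinite on $W$, and the Cauchy--Schwarz inequality gives $W_0=\{w\in W:[w,W]=0\}$. Hence
\begin{equation}
\cE\ne\cE_U\iff
\begin{cases}
N\ne\{0\},\ \epsilon=1,\text{ and }[\cdot,\cdot]\text{ is semidefinite}\\
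\text{and not identically zero on }W.
\end{cases} \label{sign}
\end{equation}

\subsection{Conditions on the Null Spaces}

\textbf{(A3)} Either $W_0=W$, or every $c\in N$ is the $L^2(Q)$ limit of some $c_\beta\in N_\beta$ as $\beta\to\beta_0$.

\textbf{(A4)} Either $N=\{0\}$, or the bounded isotropic elements of $W$ span a dense subspace of $W_0$.

Condition (A3) excludes a jump in rank. It holds if $N=\{0\}$. It also holds if $G_\beta$ has constant finite rank near $\beta_0$, because the projection onto $N_\beta$ is then continuous at $\beta_0$.

Condition (A4) holds for categorical outcomes. It holds for metrics of strong negative type, where $W_0=\{0\}$. It also holds if $F$ has finite rank, or if $\epsilon=-1$ and $G$ has finite rank. In those two cases $W_0$ has finite codimension, so its bounded elements are dense in it. When the form is indefinite, the argument of Section 5.1 applies to these bounded elements.

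The estimator of Section 8 uses a stronger version of (A3).

\textbf{(A3$'$)} Every $c\in N$ is the $L^2(Q)$ limit, as $\beta\to\beta_0$, of some $c_\beta\in N_\beta$ with $\int c_\beta\,dQ=0$.

The mean-zero requirement is automatic unless $Fv$ is constant for some $v\in L^2(\nu)$ with $\int v\,d\nu=1$. As an example of (A3$'$), let $f$ have negative type and let $h_\beta$ depend only on $(\beta^\top x,\beta^\top x')$. Suppose that $N=\{c:E(c\mid\beta_0^\top X)=0\}$ and that $E(c\mid\beta^\top X)$ is $L^2$-continuous at $\beta_0$ for each $c$. Then $c_\beta=c-E(c\mid\beta^\top X)$ meets the condition.

\subsection{The Nuisance Tangent Space}

\textbf{Theorem 2.} \emph{Assume (A1).}

(i) \emph{Under (A3), every path satisfies $s-\gamma^\top S\perp\cE$.}

(ii) \emph{Under (A3) and (A4), the orthogonal complement of $\Lambda$ among the mean-zero square-integrable functions of $Z$ is $\cE$.}

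(iii) \emph{If $f$ has negative type, then $W_0=\{w\in\cK:\Psi w=0,\ \langle\kappa,w\rangle=0\}$, and $\cE$ is the closed span of $\cE_U$ and the functions
\begin{equation}
c(x)\langle z,\psi(y)-\mu_x\rangle,\qquad c\in N,\ z\in\ell^2. \label{extra}
\end{equation}}

The functions (\ref{extra}) are the centered forms of the hidden restrictions. Criterion (\ref{sign}) says exactly when $\Lambda$ is smaller than linearization predicts.

\section{Semiparametric Efficiency Bound for the FRM}

Let $\Se$ and $S_U$ be the componentwise orthogonal projections of $S$ onto $\cE$ and $\cE_U$ in $\cH$. Put
\[
\cI=E(\Se\Se^\top),\quad \cI_U=E(S_US_U^\top),\quad \upsilon=\cI^{-1},\quad \upsilon_U=\cI_U^{-1}.
\]
By Theorem 2(i), any other submodel as in (A1) gives the same projections. The following is our main result.

\textbf{Theorem 3.} \emph{Assume (A1)--(A4). Then $\cI$ and $\cI_U$ are nonsingular, and the following statements hold.}

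(i) \emph{The efficient influence function for $\beta$ is $\cI^{-1}\Se$. The limit law of every regular estimator has covariance at least $\upsilon$.}

(ii) \emph{If $f$ has negative type, the convolution and local asymptotic minimax conclusions of Section 3 hold with $N(0,\upsilon)$.}

(iii) \emph{For every weight $a$ with (\ref{deriv}) nonsingular, $\upsilon\le\upsilon_U\le\Sigma_a$. There is a sequence of weights along which $\Sigma_a\to\upsilon_U$.}

(iv) \emph{We have $\upsilon=\upsilon_U$ if and only if the components of $\Se$ lie in $\cE_U$. This is the case if $f$ is antisymmetric, if the form takes both signs on $W$, or if $N=\{0\}$.}

The disagreement with Liu et al.\ \cite{Source} can be traced to their Theorem 9, which gives a pair the nuisance tangent space of an ordinary conditional mean model. A pair of independent subjects has only scores of the form $s(Z_1)+s(Z_2)$, and Theorem 2 identifies the span of those that occur.

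Their conclusion does hold for saturated group comparisons. Assume (A1) and (A2), let $X$ have $K$ levels, and let $\epsilon=1$, $q=K(K+1)/2$ and $N=\{0\}$. Then $\cE=\cE_U$ has dimension $q$, so every $\varphi_a$ is the efficient influence function.

\section{Examples of Efficiency Loss}

Consider a $2\times2$ factorial design, with $X=(X_A,X_B)$ uniform on $\{-1,1\}^2$. Let $\nu$ be symmetric about the origin of $\mathbb R^m$, let $w$ be odd with $\sup|w|<1$ on the support of $\nu$, and set
\[
p_{\beta,x}=1+\tau_\beta(x)w,\qquad \tau_\beta(x)=x_A+\beta x_B,\qquad \beta_0=0.
\]
For the Euclidean distance or its square, symmetry gives $[w,1]=0$. These densities therefore satisfy the FRM with
\[
h_\beta(x,x')=[1,1]+[w,w]\,\tau_\beta(x)\tau_\beta(x').
\]
We treat the two constants as known. The model consists of all laws with this conditional mean.

\textbf{Theorem 4.} (i) \emph{Let $f(y,y')=\|y-y'\|$ and let $\nu$ be uniform on $[-1,1]^m$. For every $\alpha>0$ there is an odd $w$ with $\sup|w|\le1/2$ such that $\upsilon/\upsilon_U<\alpha$.}

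(ii) \emph{Let $f(y,y')=\|y-y'\|^2$. Let the symmetric law $\nu$ have bounded support, a Lebesgue density and covariance $\Sigma$. Take $w(y)=\eta\,y^\top\Sigma^{-1}e$ for a unit vector $e$ and small $\eta>0$. Then
\[
\lim_{\eta\downarrow0}\frac{\upsilon}{\upsilon_U}=\frac{1}{(e^\top\Sigma e)(e^\top\Sigma^{-1}e)}.
\]
In both cases (A1)--(A4) and (A3$'$) hold.}

The limit in (ii) is below one unless $e$ is an eigenvector of $\Sigma$, and for $m\ge2$ it can be arbitrarily small. The covariates shift the mean of $Y$ along $e$. Among linear functions of $Y$, pairwise equations use only $e^\top Y$, while the hidden restrictions make $e^\top\Sigma^{-1}Y$ available.

The gain in (i) can also be seen directly. Restriction (\ref{hidden}) holds throughout the model with $c=x_B-\beta x_A$. Hence $\sum_iX_{iB}w(Y_i)/\sum_iX_{iA}w(Y_i)$ is regular, with asymptotic variance $\|w\|^{-2}$. The proof of Theorem 4 shows that this can be an arbitrarily small fraction of $\upsilon_U$. The next estimator attains the full gain without knowing $w$.

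\section{Adaptive Semiparametric Estimator for FRM}

\subsection{Construction}

Let $f$ have negative type. Fix a map $\chi=(\chi_l)_{l\ge1}$ of the covariates into $\ell^2$ such that $\sum_l\sup|\chi_l|^2<\infty$ and the $\chi_l$ span a dense subspace of $L^2(Q)$. One choice that works for every $Q$ is $\chi_l=2^{-l}I_{E_l}$, where the $E_l$ enumerate a countable generating algebra. Put $\phi=\Gamma\psi$, where $\Gamma=\operatorname{diag}(1,1/2,1/3,\ldots)$.

An $n\times n$ matrix acts on an $n$-tuple of vectors by forming linear combinations. Let $\bC$ be the centering matrix and let $\bA_\beta$ be the positive semidefinite part of $-\bC\{h_\beta(X_i,X_k)\}_{i,k}\bC$. Define
\begin{align*}
a_{ik}&=\chi(X_i)\otimes\chi(X_k)+\epsilon\,\chi(X_k)\otimes\chi(X_i),\\
\{b_i(\beta)\}_i&=(\bI+\bA_\beta)^{-1}\bC\{\chi(X_i)\}_i .
\end{align*}
The weights $b_i(\beta)$ are empirical contrasts that $h_\beta$ nearly annihilates. With $f_{ik}=f(Y_i,Y_k)$, stack the pairwise and the hidden moments:
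\[
M(\beta)=\bigg(\frac{\sum_{i<k}a_{ik}\{f_{ik}-h_\beta(X_i,X_k)\}}{\sqrt n\,(n-1)},\ \ \frac{\sum_ib_i(\beta)\otimes\phi(Y_i)}{\sqrt n}\bigg).
\]
This statistic takes values in the direct sum of two copies of $\ell^2\otimes\ell^2$.

\textbf{Step 1.} Round a root-$n$ consistent estimator to the grid $n^{-1/2}\mathbb Z^q$ and call the result $\beta^{(0)}$. Let $\beta^{(j)}=\beta^{(0)}+n^{-1/2}e_j$, where $e_1,\ldots,e_q$ are the coordinate vectors. A superscript $(j)$ denotes evaluation at $\beta^{(j)}$. Set $\widehat D_j=M^{(0)}-M^{(j)}$.

\textbf{Step 2.} Let $\bar b_i=b_i^{(0)}I(\|b_i^{(0)}\|\le n^{1/8})$ and
\begin{align*}
\{\widehat r_i\}_i&=(\bI+n^{-1/2}\bA^{(0)})^{-1}\bC\{\phi(Y_i)\}_i,\\
\widehat\xi_i&=\bigg(\frac1{n-1}\sum_{k\ne i}a_{ik}\{f_{ik}-h_{\beta^{(0)}}(X_i,X_k)\},\ \ \bar b_i\otimes\widehat r_i\bigg).
\end{align*}
Estimate the covariance operator of $M$ by $\widehat\Omega=n^{-1}\sum_i\langle\widehat\xi_i,\cdot\rangle\widehat\xi_i$.

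\textbf{Step 3.} Define $\rho>0$ by
\[
\rho^2=n^{-1/4}+\frac1n\sum_{j=0}^q\bigg\{\sum_i\|b_i^{(j)}-\bar b_i\|^2+\sum_{i,k}\bA^{(j)}_{ik}\langle b_i^{(j)},b_k^{(j)}\rangle\bigg\}.
\]
Put $\lambda=\rho^{1/2}$ and $\widehat\theta_j=(\widehat\Omega+\lambda)^{-1}\widehat D_j$.

\textbf{Step 4.} Let $\widehat\cI=\{\langle\widehat\theta_j,\widehat D_k\rangle\}_{j,k}$ and
\[
\widehat\beta=\beta^{(0)}+n^{-1/2}\,\widehat\cI^{-1}\{\langle\widehat\theta_j,M^{(0)}\rangle\}_{j=1}^q .
\]
If a quantity above is undefined, keep the initial estimator.

The \emph{reduced} estimator drops the second components of $M$ and $\widehat\xi_i$ and takes $\rho^2=n^{-1/4}$. It is a regularized method of moments estimator \cite{CF} and is defined for any symmetric or antisymmetric $f$.

\subsection{Efficiency}

\textbf{Theorem 5.} \emph{Assume (A1) and (A2), and let the initial estimator be root-$n$ consistent.}

(i) \emph{If $f$ has negative type and (A3$'$) holds, then $\widehat\cI\to_p\cI$ and
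\[
\sqrt n(\widehat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\cI^{-1}\Se(Z_i)+o_p(1).
\]
If (A4) also holds, $\widehat\beta$ is therefore regular and attains the bound $\upsilon$.}

(ii) \emph{The reduced estimator has the same expansion with $S_U$ and $\cI_U$ in place of $\Se$ and $\cI$. Under (A4), it attains the bound whenever $\cE=\cE_U$.}

The construction does not involve the true law, so the same estimator is efficient at every law that meets the conditions. No rate is assumed for the convergence of the weights. The observed quantity $\rho$ bounds the errors that they cause, and the ridge parameter $\lambda$ is chosen to dominate it. Wald intervals can be based on $\widehat\cI^{-1}/n$.

\section{Discussion}

Under (A1)--(A4), the gap between UGEE and the efficiency bound has two parts. The first, $\Sigma_a-\upsilon_U$, is removed by better weights. The second, $\upsilon_U-\upsilon$, requires equations of another kind. It vanishes for rank comparisons, and for the distances used in microbiome studies it can account for nearly all of the variance.

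The gain comes from the full strength of the mean model. For a metric of strong negative type, a model with a linear predictor implies that the whole law of $Y$ depends on $X$ through that predictor. If $h_\beta$ is meant only as an approximation, the efficient estimator and UGEE may have different limits.

The results have limits. Condition (A1) requires bounded likelihood ratios between covariate values, which excludes Gaussian location families. We do not treat points where (A3) or (A4) fails. When (\ref{sign}) holds but neither $f$ nor $-f$ has negative type, Theorem 3 gives the bound but we have no adaptive estimator. Finally, the results concern scalar responses of two subjects and are asymptotic at a fixed law. We have not studied finite-sample performance.

\newpage
\begin{center}
\textbf{Supplemental Material}
\end{center}

Below, $C$ denotes a finite constant that may change from line to line.

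\subsection*{S1. Proof of Theorem 1}

Take a singular value decomposition $Gb_k=\sigma_kv_k$, $G^*v_k=\sigma_kb_k$, with $\sigma_k>0$. The $b_k$ form an orthonormal basis of $N^\perp$, and the $v_k$ form one of $\overline{\ran G}=\cK\ominus W$. For a product weight $a(x,x')=b(x)b'(x')$,
\begin{equation}
u_a^\circ=b\otimes Gb'+\epsilon\,b'\otimes Gb. \label{prod}
\end{equation}
Product weights span a dense subspace and $a\mapsto u_a$ is bounded. By bilinearity, $\cE_U^\circ$ is therefore the closed span of $N\otimes\overline{\ran G}$ and the vectors
\[
U_{kl}=\sigma_l\,b_k\otimes v_l+\epsilon\sigma_k\,b_l\otimes v_k .
\]
In the same way, (\ref{rot}) shows that $\cR$ is the closed span of $N^\perp\otimes W$ and the vectors
\[
R_{kl}=\sigma_k\,b_k\otimes v_l-\epsilon\sigma_l\,b_l\otimes v_k .
\]
For $k\ne l$, the vectors $U_{kl}$ and $R_{kl}$ form an orthogonal basis of the plane spanned by $b_k\otimes v_l$ and $b_l\otimes v_k$. Exchanging $k$ and $l$ changes each of them at most by a sign. For $k=l$, one of them is zero and the other is a nonzero multiple of $b_k\otimes v_k$. These planes and lines are mutually orthogonal and span $N^\perp\otimes\overline{\ran G}$. The only remaining block is $N\otimes W$. \hfill$\square$

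\subsection*{S2. Proof of Theorem 2}

(i) Compare the given path with the submodel $p_{\beta_t}$ of (A1). For $b\in L^2(Q)$ put
\[
\Delta_tb=\frac1t\int b(x)(p_{t,x}-p_x)\,dQ(x),\qquad \Delta_t'b=\frac1t(T_{\beta_t}-T)b .
\]
These converge in $\cK$ to $\Delta b=\int b\,sp\,dQ$ and $\Delta'b=\int b\,\gamma^\top\dot p\,dQ$. Both families satisfy (\ref{frm}) with parameter $\beta_t$, so
\begin{equation}
[Tb+t\Delta_tb,\,Tb'+t\Delta_tb']=[Tb+t\Delta_t'b,\,Tb'+t\Delta_t'b'] \label{exact}
\end{equation}
for all $b,b'$. The terms of order $t$ give
\begin{equation}
[(\Delta-\Delta')b,Tb']+[Tb,(\Delta-\Delta')b']=0. \label{first}
\end{equation}
By (\ref{dual}) and (\ref{prod}), this says that $s-\gamma^\top S\perp\cE_U$.

Now fix $c\in N$ and let $w=(\Delta-\Delta')c$. By (\ref{dual}) and (\ref{E}), it remains to prove that $w\in W_0$. Since $Gc=0$, we have $[Tc,v]=[v,Tc]=0$ for all $v\in\cK$. Taking $b=c$ in (\ref{first}) thus gives $w\in W$. This suffices if $W_0=W$.

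Otherwise $\epsilon=1$. With $b=b'=c$, the terms of order $t$ in (\ref{exact}) vanish identically. Hence $[\Delta_tc,\Delta_tc]=[\Delta_t'c,\Delta_t'c]$, and in the limit
\begin{equation}
[w,w]+2[w,\Delta'c]=0. \label{second}
\end{equation}
Take $c_\beta$ from (A3). We have $[w,T_{\beta_t}c_{\beta_t}]=0$ because $c_{\beta_t}\in N_{\beta_t}$, and $[w,Tc_{\beta_t}]=0$ because $w\in W$. So $[w,\Delta_t'c_{\beta_t}]=0$. Since $\Delta_t'\to\Delta'$ in operator norm, $[w,\Delta'c]=0$. By (\ref{second}), $w$ is isotropic and lies in $W_0$.

(ii) Part (i) gives $\Lambda\perp\cE$. The paths $dQ_t=(1+tg)\,dQ$, with $g$ bounded and of mean zero, show that $\Lambda$ contains every mean-zero element of $L^2(Q)$. By Theorem 1 and (\ref{dual}),
\begin{equation}
\cH\ominus\cE=\{s\in\cH:sp\in\cR\oplus(N\otimes W_0)\}. \label{comp}
\end{equation}
We construct paths with $\beta_t\equiv\beta_0$ that generate this space.

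For bounded $v,w\in\cK$, define an operator on $L^2(\nu)$ by
\begin{equation}
Ag=[w,g]\,v-\epsilon[v,g]\,w. \label{gen}
\end{equation}
Direct substitution gives $[Ag,g']+[g,Ag']=0$, so $e^{tA}$ preserves the form. The difference $e^{tA}p_x-p_x$ is a combination of $v$ and $w$ whose coefficients are $O(t)$ uniformly in $x$. Thus $e^{tA}p_x$ is a probability density for small $t$, and it satisfies (\ref{frm}) exactly. Its derivative $Ap_x$ is the function (\ref{rot}). Bounded functions are dense in $\cK$, so these derivatives span a dense subspace of $\cR$.

Next, let $w\in W$ be bounded and isotropic, and let $b$ be bounded. For small $t$, $p_x+tb(x)w$ is a density. It satisfies (\ref{frm}) exactly, because $[w,w]=0$ and $[w,p_x]=0$ for almost every $x$. By (A4), the closed span of the derivatives $b\otimes w$ contains $N\otimes W_0$. This proves (ii).

(iii) An isotropic $w\in W$ has $\Psi w=0$, and then $0=[w,p_x]=\langle\kappa,w\rangle$. Conversely, these two equalities imply $Fw=0$ for $w\in\cK$. This identifies $W_0$. It follows that $\cK\ominus W_0$ is the closed span of $\kappa^\circ$ and the functions $\langle z,\psi\rangle^\circ$. By Theorem 1, $\cE^\circ=\cE_U^\circ+N\otimes(\cK\ominus W_0)$. The generator $\kappa^\circ$ can be omitted, since $\kappa^\circ=G1+\langle\Psi T1,\psi\rangle^\circ$ and $c\otimes G1\in\cE_U^\circ$ for $c\in N$. \hfill$\square$

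\subsection*{S3. Proof of Theorem 3}

If $\gamma^\top S_U=0$, then (\ref{deriv}) gives $\gamma^\top\dot h=0$, so $\gamma=0$ by (A2). Thus $\cI_U>0$. Since $\cE_U\subset\cE$,
\begin{equation}
\cI-\cI_U=E\{(\Se-S_U)(\Se-S_U)^\top\}\ge0. \label{gap}
\end{equation}

(i) By Theorem 2(i), every path has $E\{\Se(s_X+s)\}=E(\Se S^\top)\gamma=\cI\gamma$. The components of $S$ are scores, and those of $S-\Se$ lie in $\Lambda$ by Theorem 2(ii). So the components of $\Se$ lie in the closed span of the scores. The scores form a cone, and the results quoted in Section 3 apply.

(ii) Let $A$ be a finite sum of operators (\ref{gen}), let $g_1,\ldots,g_r$ be bounded functions of $x$, and let $w_1,\ldots,w_r\in W_0$ be bounded. Since $Fw_k=0$ by Theorem 2(iii),
\[
p_{t,x}=e^{tA}p_{\beta_0+t\gamma,x}+t\sum_kg_k(x)w_k
\]
is a path with $Q_t=Q$ and $\beta_t=\beta_0+t\gamma$. The scores of these paths form a linear space. By (\ref{comp}) and (A4), its closure contains $\cH\ominus\cE$ and the components of $S$, and hence those of $\Se$. The results for a convex cone therefore apply.

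(iii) The components of $\varphi_a$ lie in $\cE_U$, so $E(\varphi_aS_U^\top)=E(\varphi_aS^\top)$ is the identity. Hence $\Sigma_a-\upsilon_U$ is the covariance of $\varphi_a-\cI_U^{-1}S_U$. Weights with $u_a\to S_U$ give $\Sigma_a\to\upsilon_U$. The inequality $\upsilon\le\upsilon_U$ follows from (\ref{gap}).

(iv) This follows from (\ref{gap}) and (\ref{sign}). \hfill$\square$

\subsection*{S4. Proof of Theorem 4}

Let $w\ne0$ be any odd function with $\delta=\sup|w|<1$ in case (i), and the stated linear function in case (ii). In both cases $[w,w]<0$. Also $w\perp W_0$: in (i) because $W_0=\{0\}$, and in (ii) by Theorem 2(iii) with $\psi(y)=\sqrt2\,y$.

The function $F1$ is even and not $\nu$-almost surely constant, while $Fw$ is odd and nonzero. Since
\[
G_\beta b=\Big(\int b\,dQ\Big)(F1)^\circ+\Big(\int b\tau_\beta\,dQ\Big)Fw,
\]
we have $N_\beta=\{1,\tau_\beta\}^\perp$, which gives (A3$'$) and (A3). Conditions (A1) and (A2) are immediate, and (A4) was checked in Section 5.2.

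For a closed subspace $\mathcal V\subset\cH$, the squared norm of the projection of $S$ onto $\mathcal V$ is
\[
\sup_{u\in\mathcal V}\frac{\{E(uS)\}^2}{E(u^2)}=\sup_{u\in\mathcal V}\frac{\langle u^\circ,x_B\otimes w\rangle^2}{E\operatorname{Var}(u^\circ\mid X)} .
\]
As $1-\delta\le p\le1+\delta$, the denominator lies between $(1-\delta)\|u^\circ\|^2$ and $(1+\delta)\|u^\circ\|^2$.

Now $x_B\in N$ and $w\perp W_0$, so $x_B\otimes w\in\cE^\circ$. By Theorem 1, its projection onto $\cE_U^\circ$ is $x_B$ times the projection of $w$ onto $\ran G$. By parity, the latter is $[w,w]Fw/\|Fw\|^2$. Therefore
\begin{equation}
\frac{1-\delta}{1+\delta}\,R(w)\le\frac{\upsilon}{\upsilon_U}\le\frac{1+\delta}{1-\delta}\,R(w),\qquad R(w)=\frac{[w,w]^2}{\|w\|^2\|Fw\|^2}. \label{ratio}
\end{equation}
The same calculation gives $\|w\|^{-2}/\upsilon_U\le R(w)/(1-\delta)$.

(i) Let $v(y)=\operatorname{sign}(y_1)$ and $w_k=\{v+K\sin(k\pi y_1)\}/\{2(1+K)\}$, where $K>0$. Then $\delta\le1/2$. As $k\to\infty$, the sine tends weakly to zero and has squared norm $1/2$. Since $F$ is compact,
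\[
R(w_k)\to\frac{[v,v]^2}{(1+K^2/2)\|Fv\|^2}\le\frac1{1+K^2/2}.
\]
Choose $K$ and then $k$ large, and apply (\ref{ratio}).

(ii) Here $Fw=-2\eta\,e^\top y$, $[w,w]=-2\eta^2$ and $\|w\|^2=\eta^2e^\top\Sigma^{-1}e$. So $R(w)$ equals the stated limit, and $\delta\to0$ as $\eta\to0$. \hfill$\square$

\subsection*{S5. Proof of Theorem 5}

We prove (i) and give the changes for (ii) at the end. The proof in S3 that $\cI\ge\cI_U>0$ uses only (A1) and (A2).

With probability arbitrarily close to one, $\beta^{(0)}$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\beta_0$. By a union bound, it suffices to treat a deterministic sequence $\beta^{(0)}=\beta_0+n^{-1/2}t_n$ with $t_n$ bounded. The weights and $\rho$ then depend on the covariates only. A term is $O_p(\rho)$ if its norm divided by $\rho$ is bounded in probability. This holds if its second moment given the covariates is at most $C\rho^2$.

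Put $e_0=0$ and $d_i^{(j)}=\sqrt n(p_{\beta^{(j)},X_i}-p_{X_i})$. By (A1) and Markov's inequality,
\begin{equation}
\frac1n\sum_i\|d_i^{(j)}-(t_n+e_j)^\top\dot p_{X_i}\|^2\to_p0,\qquad E\|d_1^{(j)}\|^2\le C. \label{d}
\end{equation}
For large $n$, (\ref{frm}) and (\ref{neg}) give, almost surely,
\begin{equation}
\bA^{(j)}=\bC\{\langle\mu_{\beta^{(j)},X_i},\mu_{\beta^{(j)},X_k}\rangle\}_{i,k}\bC. \label{gram}
\end{equation}
The vectors $\mu_{\beta,x}$ are uniformly bounded. The weights satisfy $\sum_ib_i^{(j)}=0$ and $n^{-1}\sum_i\|b_i^{(j)}\|^2\le C$.

\textbf{Part 1: the weights.} Let $\chi^N$ be the coordinatewise projection of $\chi$ onto $N$. We show that
\begin{equation}
\rho\to_p0,\qquad \frac1n\sum_i\|\bar b_i-\chi^N(X_i)\|^2\to_p0. \label{w}
\end{equation}

Let $m_{\beta,x}=(1,\mu_{\beta,x})$, $L_\beta c=\int c(x)m_{\beta,x}\,dQ(x)$ and $L=L_{\beta_0}$. For a mean-zero $c$ and $v\in\cK$, we have $[v,T_\beta c]=-\langle\Psi v,\Psi T_\beta c\rangle$. Taking $v=T_\beta c$ shows that such a $c$ lies in $N_\beta$ if and only if $L_\beta c=0$. By (A3$'$), therefore, $N=\ker L$ and $L_\beta c_\beta=0$. Let $\dot L_k$ be the $k$th partial derivative of $L_\beta$ at $\beta_0$. Divide $(L_\beta-L)c_\beta=-Lc_\beta$ by $t$ along $\beta=\beta_0+te_k$ and let $t\to0$. This gives
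\begin{equation}
\dot L_kc\in\overline{\ran L},\qquad c\in N. \label{range}
\end{equation}

Fix $j$ and $l$, and write $c=\chi_l^N$. Identify functions of $x$ with their vectors of sample values, and let $(b,b')_n=n^{-1}\sum_ib_ib_i'$, with norm $|\cdot|_n$. Put $L_nb=n^{-1/2}\sum_ib_im_{\beta^{(j)},X_i}$. By (\ref{gram}), the $l$th coordinate $\widehat b$ of the weights $b^{(j)}$ minimizes
\[
J(b)=|b-\chi_l|_n^2+\|L_nb\|^2\quad\text{subject to}\quad\sum_ib_i=0.
\]

We first bound the minimum. By (\ref{d}) and the law of large numbers,
\[
L_nc=\frac1{\sqrt n}\sum_ic(X_i)m_{\beta_0,X_i}+\sum_k(t_n+e_j)_k\dot L_kc+o_p(1).
\]
The first sum has mean zero because $Lc=0$, and it is tight by the central limit theorem in Hilbert space. Both sums lie in $\overline{\ran L}$, by (\ref{range}) and because $m_{\beta_0,x}\in\overline{\ran L}$ for almost every $x$. So for each $\eta>0$ there is a finite set $\mathcal G\subset L^2(Q)$ with the following property. For large $n$, with probability at least $1-\eta$, some $g\in\mathcal G$ has $\|L_nc-Lg\|\le\eta$.

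For each fixed $g$, $n^{-1/2}L_ng\to_pLg$. On the event above, $b'=c-n^{-1/2}g$ thus satisfies $\|L_nb'\|\le\eta+o_p(1)$. The first coordinate of $L_nb'$ is $\sqrt n$ times the average of $b'$. Hence $\|L_n\bC b'\|\le C\eta+o_p(1)$ and $|\bC b'-c|_n=o_p(1)$. Comparing $\widehat b$ with $\bC b'$ and letting $\eta\downarrow0$ gives
\begin{equation}
J(\widehat b)\le|\chi_l-c|_n^2+o_p(1). \label{upper}
\end{equation}

Next, $|\widehat b|_n\le\sup|\chi_l|$ and $\|L_n\widehat b\|^2\le J(0)\le\sup|\chi_l|^2$. For $g(x)=\langle z,m_{\beta_0,x}\rangle$, (\ref{d}) therefore gives
\[
(\widehat b,g)_n=n^{-1/2}\langle z,L_n\widehat b\rangle+O_p(n^{-1/2})\to_p0 .
\]
Such functions $g$ are dense in $N^\perp$, which contains $\chi_l-c$. So $(\widehat b,\chi_l-c)_n\to_p0$. Also $(c,\chi_l-c)_n\to_p0$ by the law of large numbers. Expanding the square in (\ref{upper}) now yields
\[
|\widehat b-c|_n^2+\|L_n\widehat b\|^2\to_p0 .
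\]
The left side has expectation at most $5\sup|\chi_l|^2$, so the convergence persists after summing over $l$. For the truncation, use
\[
\|b\|\,I(\|b\|>K)\le2\|b-z\|+2\|z\|\,I(\|z\|>K/2)
\]
with $b=b_i^{(0)}$, $z=\chi^N(X_i)$ and $K=n^{1/8}$. Since $E\|\chi^N(X)\|^2<\infty$, we obtain (\ref{w}).

\textbf{Part 2: expansion of the moments.} Let $\xi^U(z)$ be the conditional mean of $a_{12}\{f_{12}-h_{\beta_0}(X_1,X_2)\}$ given $Z_1=z$. Its coordinates are the functions $u_a$ with $a=\chi_l\otimes\chi_k$. Put
\[
\xi_i(y)=\big(\xi^U(X_i,y),\ \bar b_i\otimes\{\phi(y)-\Gamma\mu_{X_i}\}\big).
\]
Given the covariates, let $\cH_n$ be the space of tuples $g=(g_i)$ in $L^2(\nu)$ with $\int g_ip_{X_i}d\nu=0$. Give it the inner product $\langle g,g'\rangle_n=n^{-1}\sum_i\int g_ig_i'p_{X_i}d\nu$. The variable $\mathbb G_ng=n^{-1/2}\sum_ig_i(Y_i)$ has conditional mean zero and variance $\|g\|_n^2$. We identify $u\in\cH$ with $\{u(X_i,\cdot)\}_i$, so that $\langle u,u'\rangle_n\to_pE(uu')$.

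Define $\Xi\theta=\{\langle\theta,\xi_i\rangle\}_i\in\cH_n$. Then $\|\Xi\|\le C$ and $\Xi^*g=n^{-1}\sum_i\int\xi_ig_ip_{X_i}d\nu$. With $s^{(j)}=\{d_i^{(j)}/p_{X_i}\}_i$, we claim that
\begin{equation}
M^{(j)}=\mathbb G_n\xi-\Xi^*s^{(j)}+O_p(\rho). \label{M}
\end{equation}

By Hoeffding's decomposition, the first component of $M(\beta_0)$ equals $\mathbb G_n\xi^U+O_p(n^{-1/2})$. Dropping the superscript on $d$, we have
\[
\sqrt n(h_{\beta^{(j)}}-h_{\beta_0})(X_i,X_k)=[d_i,p_{X_k}]+[p_{X_i},d_k]+n^{-1/2}[d_i,d_k].
\]
Since $a_{ik}=\epsilon a_{ki}$, moving from $\beta_0$ to $\beta^{(j)}$ subtracts
\[
\frac1{n(n-1)}\sum_{i\ne k}a_{ik}[d_i,p_{X_k}]+O_p(n^{-1/2}).
\]
Given $X_i$, the terms indexed by $k\ne i$ are i.i.d., with mean $\int\xi^U(X_i,\cdot)d_i\,d\nu$ and second moment at most $C\|d_i\|^2$. Replacing their averages by their means costs $O_p(n^{-1/2})$. This proves (\ref{M}) for the first component.

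With $r_i=\phi(Y_i)-\Gamma\mu_{X_i}$, the second component is exactly
\[
\frac1{\sqrt n}\sum_ib_i^{(j)}\otimes r_i-\frac1n\sum_ib_i^{(j)}\otimes\Gamma\Psi d_i+\frac1{\sqrt n}\sum_ib_i^{(j)}\otimes\Gamma\mu_{\beta^{(j)},X_i}.
\]
By (\ref{gram}) and the definition of $\rho$,
\begin{equation}
\Big\|\frac1{\sqrt n}\sum_ib_i^{(j)}\otimes\mu_{\beta^{(j)},X_i}\Big\|\le\rho, \label{bal}
\end{equation}
which bounds the last term. Replacing $b_i^{(j)}$ by $\bar b_i$ costs $O_p(\rho)$ in the first term by its conditional variance, and in the second by the Cauchy--Schwarz inequality. This proves (\ref{M}). In particular, $\|M^{(j)}\|=O_p(1)$.

\textbf{Part 3: the covariance.} We show that, in operator norm,
\begin{equation}
\widehat\Omega-\Xi^*\Xi=O_p(\rho). \label{Om}
\end{equation}
The first component of $\widehat\xi_i-\xi_i(Y_i)$ has second moment $O(1/n)$. This follows by conditioning on $Z_i$ and using $\|h_{\beta^{(0)}}-h_{\beta_0}\|^2_{L^2(Q\otimes Q)}=O(1/n)$.

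For the second component, put $\bB=(\bI+n^{-1/2}\bA^{(0)})^{-1}$. Then
\[
\widehat r-r=\bB\bC\{\Gamma\mu_{\beta^{(0)},X_i}\}_i-n^{-1/2}\bB\bC\{\Gamma\Psi d_i^{(0)}\}_i-(\bI-\bB\bC)r .
\]
We bound the sum over $i$ of the squared norms in each term. For the first, (\ref{gram}) gives the bound $\|\bB\bA^{(0)}\bB\|\,\|\Gamma\|_{\mathrm{HS}}^2\le C\sqrt n$, where HS denotes the Hilbert--Schmidt norm. The second is $O_p(1)$ by (\ref{d}). The third has conditional mean at most
\[
C\|\bI-\bB\bC\|_{\mathrm{HS}}^2\le C(1+n^{-1/2}\operatorname{tr}\bA^{(0)})\le C\sqrt n .
\]
Since $\|\bar b_i\|^2\le n^{1/4}$, we obtain $n^{-1}\sum_i\|\widehat\xi_i-\xi_i(Y_i)\|^2=O_p(n^{-1/4})$. So $\widehat\Omega$ differs by $O_p(n^{-1/8})$ from $n^{-1}\sum_i\langle\xi_i(Y_i),\cdot\rangle\xi_i(Y_i)$. The latter has conditional mean $\Xi^*\Xi$. By the fourth-moment assumptions, its conditional variance in Hilbert--Schmidt norm is at most $Cn^{-2}\sum_i(1+\|\bar b_i\|^4)\le Cn^{-3/4}$. As $\rho\ge n^{-1/8}$, (\ref{Om}) follows.

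\textbf{Part 4: the regularized projection.} Let $P_n=\Xi(\Xi^*\Xi+\lambda)^{-1}\Xi^*$, and let $\Pi$ be the projection of $\cH$ onto $\cE$. We show that
\begin{equation}
\|P_nu-\Pi u\|_n\to_p0\quad\text{for each }u\in\cH. \label{proj}
\end{equation}
The spectral theorem gives
\[
\|P_n\|\le1,\qquad \|\Xi\theta-P_n\Xi\theta\|_n\le\lambda^{1/2}\|\theta\|,\qquad \|P_ng\|_n\le\lambda^{-1/2}\|\Xi^*g\|.
\]
By the first bound and the law of large numbers, it suffices to check (\ref{proj}) on sets that span dense subspaces of $\cE$ and of $\cH\ominus\cE$.

By Theorem 2(iii), the coordinates of $\big(\xi^U(x,y),\ \chi^N(x)\otimes\{\phi(y)-\Gamma\mu_x\}\big)$ span a dense subspace of $\cE$. If $u$ is one of them and $\theta$ is the corresponding unit vector, then $\|u-\Xi\theta\|_n\to_p0$ by (\ref{w}). The second bound gives (\ref{proj}) for this $u$.

By (\ref{comp}), which uses only (A1), it remains to treat $s$ for which $sp$ is either of the form (\ref{rot}) or equal to $c\otimes w$ with $c\in N$ and $w\in W_0$. By the third bound, it is enough to show that $\Xi^*s=O_p(\rho)$.

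The first component of $\Xi^*s$ is the average of the i.i.d.\ square-integrable vectors $E(\xi^Us\mid X_i)$. They have mean zero because $s\perp\cE_U$, so the average is $O_p(n^{-1/2})$. The second component is $n^{-1}\sum_i\bar b_i\otimes\Gamma\Psi\{s(X_i,\cdot)p_{X_i}\}$. It vanishes when $sp=c\otimes w$, since $\Psi w=0$. When $sp$ has the form (\ref{rot}), it is a difference of two terms of the type
\[
\Big(\frac1n\sum_i[w,p_{X_i}]\,\bar b_i\Big)\otimes\Gamma\Psi v,\qquad\text{where }[w,p_x]=\langle\kappa,w\rangle-\langle\Psi w,\mu_x\rangle .
\]
Replace $\bar b_i$ by $b_i^{(0)}$ at cost $O_p(\rho)$, and $\mu_{X_i}$ by $\mu_{\beta^{(0)},X_i}$ at cost $O_p(n^{-1/2})$. The constant $\langle\kappa,w\rangle$ then drops out because $\sum_ib_i^{(0)}=0$. What remains is $O_p(\rho)$ by (\ref{bal}). This proves (\ref{proj}).

\textbf{Part 5: the one-step update.} Let $\theta_j=(\Xi^*\Xi+\lambda)^{-1}\Xi^*(s^{(j)}-s^{(0)})$. It depends on the covariates only, and $\|\theta_j\|=O_p(\lambda^{-1/2})$. By (\ref{M}) and (\ref{Om}),
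\begin{align*}
\widehat\theta_j-\theta_j&=(\widehat\Omega+\lambda)^{-1}\big\{\widehat D_j-\Xi^*(s^{(j)}-s^{(0)})-(\widehat\Omega-\Xi^*\Xi)\theta_j\big\}\\
&=O_p(\rho\lambda^{-3/2})=O_p(\rho^{1/4})=o_p(1).
\end{align*}
By (\ref{d}), $\|s^{(j)}-(t_n+e_j)^\top S\|_n\to_p0$. Since $\Xi\theta_j=P_n(s^{(j)}-s^{(0)})$, (\ref{proj}) gives $\|\Xi\theta_j-e_j^\top\Se\|_n\to_p0$. The conditional variance formula then gives $\mathbb G_n(\Xi\theta_j-e_j^\top\Se)\to_p0$. The remainder in (\ref{M}) has inner product $O_p(\rho\lambda^{-1/2})=o_p(1)$ with $\theta_j$. Hence, for $0\le k\le q$,
\begin{align*}
\langle\widehat\theta_j,M^{(k)}\rangle&=\mathbb G_n(\Xi\theta_j)-\langle\Xi\theta_j,s^{(k)}\rangle_n+o_p(1)\\
&=e_j^\top\{\mathbb G_n\Se-\cI(t_n+e_k)\}+o_p(1).
\end{align*}
Taking differences in $k$ gives $\widehat\cI\to_p\cI$. The case $k=0$ gives
\[
\sqrt n(\widehat\beta-\beta_0)=t_n+\cI^{-1}(\mathbb G_n\Se-\cI t_n)+o_p(1)=\cI^{-1}\mathbb G_n\Se+o_p(1).
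\]
Under (A4), regularity and efficiency follow from Theorem 3 and Section 3.

For (ii), omit Part 1 and all second components. The arguments for the first components use neither (\ref{neg}) nor (A3$'$). In Part 4, the coordinates of $\xi^U$ span a dense subspace of $\cE_U$, and $\Xi^*s=O_p(n^{-1/2})$ for every $s\in\cH\ominus\cE_U$. So (\ref{proj}) holds with the projection onto $\cE_U$, and Part 5 is unchanged. If $\cE=\cE_U$, then $N=\{0\}$ or $W_0=W$. Thus (A3) holds, and under (A4) Theorem 3 gives efficiency. \hfill$\square$

\end{document}
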